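\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title{An elementary proof of mesh and horizon robustness of an additive preconditioner for nonlocal diffusion with integrable kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Lu, Nie, Zhang, and Zhang that the preconditioner $B_h=G_h+\beta\delta^2D_h^{-1}$ for volume-constrained nonlocal diffusion is robust in the mesh size $h$ and the horizon $\delta$. The hypotheses are theirs: linear elements on shape-regular quasi-uniform meshes of a bounded Lipschitz polyhedron, a nonnegative integrable kernel that is bounded below near the origin and averaged over small cells, and a solver $G_h$ spectrally equivalent to the inverse of the Poisson stiffness matrix. The proof rests on one explicit splitting of a finite element function, whose two parts are controlled pointwise by the mean oscillation of the function at the scale of the horizon. It needs no Fourier analysis, no reflection across the boundary, and no stability theorem for a finite element projection. Moreover, it removes the restriction to small horizons.
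\end{abstract}

\section{Introduction}
Nonlocal diffusion models replace the Laplacian by an integral operator that couples points less than a horizon $\delta$ apart, and they replace boundary conditions by constraints on a layer surrounding the domain \cite{du2012}. The conditioning of their finite element matrices depends on two lengths, the horizon and the mesh size $h$. A preconditioner should therefore work whatever the ratio of these lengths may be.

Condition number bounds and substructuring for such problems were studied in \cite{aksoylu2011}, multigrid methods in \cite{chen2017}, and Schwarz methods in \cite{schuster2025}. Recently, Lu, Nie, Zhang, and Zhang \cite{lu2026} proposed the preconditioner
\begin{equation*}
	B_h=G_h+\beta\delta^2D_h^{-1},
\end{equation*}
the sum of a Poisson solver and a scaled inverse of the lumped mass matrix. Their main result \cite[Theorem 2.2]{lu2026} confines the preconditioned spectrum to a fixed interval $[c,C]\subset(0,\infty)$, uniformly in $h$ and in sufficiently small $\delta$. Their proof is the only one known to us. It bounds the Fourier symbol of the operator from both sides, and uses Plancherel's identity to compare the nonlocal energy with a minimization functional on $\mathbb R^d$. It then transfers this functional to the domain by reflection in boundary charts and a cutoff. Finally, it passes to the finite element space by the $H^1$-stability of the $L^2$-projection \cite{bramble2002}.

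We replace this chain of equivalences by a direct construction. Given a finite element function $u$, we need a finite element function $v_h$ for which $\|\nabla v_h\|^2+\delta^{-2}\|u-v_h\|^2$ is bounded by the nonlocal energy of $u$. Let $\varepsilon$ be a fixed fraction of $\delta$. If $h>\varepsilon$, we take $v_h=u$. If $h\le\varepsilon$, we set $u$ to zero within distance $\varepsilon$ of the boundary, mollify at scale $\varepsilon$, and interpolate at the nodes. In both cases the triangle inequality leads to
\begin{equation}\label{eq:intro}
	|\nabla v_h(x)|+\varepsilon^{-1}|u(x)-v_h(x)|
	\le \frac{\mathrm{const}}{\varepsilon^{d+1}}\int_{|y-x|<4\varepsilon}|u(y)-u(x)|\,dy .
\end{equation}
Squaring and integrating gives the required bound.

The contributions of this paper are the following.
\begin{itemize}
	\item[(i)] We prove \eqref{eq:intro} and deduce \cite[Theorem 2.2]{lu2026} under its original hypotheses, which are recalled in Section \ref{sec2}. The proof is self-contained.
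	\item[(ii)] Under the same hypotheses, we obtain the spectral bounds for every $\delta>0$, with the upper bound $2+M_\rho C_G$. Here $M_\rho$ bounds the kernel mass and $C_G$ is the upper spectral constant of $G_h$.
	\item[(iii)] We show in a remark that the result persists on shape-regular meshes whose neighboring elements have comparable sizes, provided that $G_h$ satisfies the same assumption on these meshes.
\end{itemize}

The tools are classical. Controlling a splitting of a function by its differences is the principle behind the equivalence of $K$-functionals and moduli of continuity \cite{johnen1977}. Estimates of a mollified function in terms of a nonlocal energy appear in \cite{bourgain2001} and \cite[Section 5]{burago2014}, and, with a boundary correction for the fractional Dirichlet problem, in \cite{bungert2024}. Mollification followed by interpolation is used in \cite{hilbert1973}, and with boundary conditions in \cite{ern2016}. Comparison with the exterior zero values is familiar from nonlocal Poincar\'e and Hardy inequalities. The algebraic step is the variational formula for a parallel sum \cite{anderson1969}, which is standard in additive subspace correction \cite{xu2002}. From \cite{lu2026} we keep the elementary bounds \eqref{eq:av} and \eqref{eq:mass}, whose proofs we include. What we add is the combination of these tools into the pointwise bound \eqref{eq:intro}, which is strong enough to survive nodal interpolation.

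Section \ref{sec2} describes the discrete problem and states the theorem. The estimates that do not involve the mesh are proved in Section \ref{sec3}, and those that do in Section \ref{sec4}. The theorem is deduced in Section \ref{sec5}, and conclusions follow in Section \ref{sec6}.

\section{Nonlocal finite element formulation and the additive preconditioner}\label{sec2}
The setting is that of \cite[Section 2]{lu2026}. We write $B_r(x)$ for an open ball in $\mathbb R^d$, $d\ge1$, and $B_r=B_r(0)$; the symbol $B_h$ always means the preconditioner. Functions in $L^2(\Omega)$ are extended by zero to $\mathbb R^d$, and $\|\cdot\|$ is the norm of $L^2(\mathbb R^d)$.

\subsection{Nonlocal diffusion problem}\label{sec2.1}
Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz polyhedral domain. We use the Lipschitz condition only through the existence of $\theta=\theta(\Omega)>0$ such that
\begin{equation}\label{eq:density}
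	|B_r(p)\setminus\Omega|\ge\theta r^d
	\qquad\forall p\in\partial\Omega,\ r>0.
\end{equation}
Indeed, each $p\in\partial\Omega$ is the vertex of an exterior cone of fixed aperture and height, which gives \eqref{eq:density} for $r$ up to some $r_0>0$. Since the left side increases with $r$, the bound extends to $r\le2\operatorname{diam}\Omega$ with a smaller $\theta$. For larger $r$ it follows from $\Omega\subset B_{r/2}(p)$.

Let $\rho\in L^1(B_1)$ be even and nonnegative. We suppose that, for some $M_\rho,\rho_*>0$ and $0<r_*\le1$,
\begin{equation}\label{eq:kernel}
	\mu_\rho:=\int_{B_1}\rho(z)\,dz\le M_\rho,
	\qquad \rho\ge\rho_*\quad\text{a.e. in }B_{r_*},
\end{equation}
and we put $\beta=1/(2\mu_\rho)$. The nonlocal diffusion equation with horizon $\delta>0$ reads
\begin{equation*}
	2\delta^{-(d+2)}\int_{B_\delta(x)}\rho\Bigl(\frac{y-x}{\delta}\Bigr)
	\bigl(u_\delta(x)-u_\delta(y)\bigr)\,dy=f(x),\qquad x\in\Omega,
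\end{equation*}
with $u_\delta$ prescribed at the exterior points within distance $\delta$ of $\Omega$. The prescribed values affect only the load vector, so we take them to be zero.

\subsection{Finite element discretization}\label{sec2.2}
Let $P=-P$ be a polytope with $B_{1/2}\subset P\subset\overline{B_1}$. Let $\mathscr Z_q$ be a finite, centrally symmetric partition of $P$ into polytopal cells of positive measure and diameter at most $q\le r_*/2$. The averaged kernel $\rho^{\rm av}$ equals the mean value of $\rho$ on each cell and vanishes outside $P$. It is nonnegative and satisfies
\begin{equation}\label{eq:av}
	\int_{B_1}\rho^{\rm av}(z)\,dz\le\mu_\rho,
	\qquad \rho^{\rm av}\ge\rho_*\quad\text{a.e. in }B_{r_*/2}.
\end{equation}
The first bound holds because averaging preserves the mass of each cell. The second holds because $B_{r_*/2}\subset P$ and a cell that meets $B_{r_*/2}$ lies in $B_{r_*}$. For $u,v\in L^2(\Omega)$, set
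\begin{equation*}
	a(u,v)=\delta^{-(d+2)}\int_{\mathbb R^d}\int_{\mathbb R^d}
	\rho^{\rm av}\Bigl(\frac{y-x}{\delta}\Bigr)
	\bigl(u(y)-u(x)\bigr)\bigl(v(y)-v(x)\bigr)\,dy\,dx .
\end{equation*}

We consider a shape-regular, quasi-uniform family of conforming simplicial meshes $\mathcal T_h$ of $\Omega$. Thus there is a fixed $\tau>0$ such that
\begin{equation}\label{eq:mesh}
	\text{each $T\in\mathcal T_h$ has diameter at most $h$ and contains a ball of radius $\tau h$.}
\end{equation}
Let $V_h^0$ be the space of continuous piecewise affine functions that vanish on $\partial\Omega$, with nodal basis $\phi_1,\dots,\phi_{N_h}$. The nonlocal Galerkin matrix is given by $(A_h)_{ij}=a(\phi_j,\phi_i)$.

\subsection{Asymptotically robust preconditioner}
The Poisson stiffness matrix $K_h$ and the diagonal lumped mass matrix $D_h$ have the entries
\begin{equation*}
	(K_h)_{ij}=\int_\Omega\nabla\phi_j\cdot\nabla\phi_i\,dx,
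	\qquad (D_h)_{ii}=\int_\Omega\phi_i\,dx .
\end{equation*}
For symmetric matrices, $X\preceq Y$ means that $Y-X$ is positive semidefinite.

\begin{assumption}[Local solver]\label{ass}
	The matrix $G_h$ is symmetric, and $c_GK_h^{-1}\preceq G_h\preceq C_GK_h^{-1}$ with fixed constants $c_G,C_G>0$.
\end{assumption}

The preconditioner is the symmetric positive definite matrix
\begin{equation*}
	B_h=G_h+tD_h^{-1},\qquad t=\beta\delta^2 .
\end{equation*}
The following statement is \cite[Theorem 2.2]{lu2026} without the condition $\delta\le\delta_0$.

\begin{theorem}[asymptotic robustness]\label{thm}
	Let the domain, the kernel, and the discretization be as in Sections \ref{sec2.1} and \ref{sec2.2}, and let Assumption \ref{ass} hold. Then, for every $\delta>0$, the spectrum $\sigma$ and the spectral condition number $\kappa$ satisfy
	\begin{equation}\label{eq:main}
		\sigma\bigl(B_h^{1/2}A_hB_h^{1/2}\bigr)\subset[c,C],
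		\qquad
		\kappa\bigl(B_h^{1/2}A_hB_h^{1/2}\bigr)\le C/c,
	\end{equation}
	where $C=2+M_\rho C_G$, and $c>0$ depends only on $d$, $\theta$, $\tau$, $M_\rho$, $\rho_*$, $r_*$, and $c_G$. Neither constant depends on $h$, $\delta$, $\delta/h$, $P$, or $q$.
\end{theorem}

\section{Continuous estimates}\label{sec3}
From now on, $\lesssim$ denotes an inequality up to a factor that depends only on $d$, $\theta$, $\tau$, $M_\rho$, $\rho_*$, and $r_*$. For $u\in L^2(\Omega)$, with a fixed pointwise representative, we define the scaled mean oscillation
\begin{equation*}
	m_u(x)=\varepsilon^{-(d+1)}\int_{B_{4\varepsilon}(x)}|u(y)-u(x)|\,dy,
	\qquad \varepsilon=\frac{r_*\delta}{8}.
\end{equation*}
The first lemma collects all that we need to know about the form $a$.

\begin{lemma}\label{lem:energy}
	For $u\in L^2(\Omega)$ and $v\in H_0^1(\Omega)$,
	\begin{equation*}
		\|m_u\|^2\lesssim a(u,u),\qquad
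		a(u,u)\le2t^{-1}\|u\|^2,\qquad
		a(v,v)\le M_\rho\|\nabla v\|^2 .
	\end{equation*}
\end{lemma}
\begin{proof}
	By the Cauchy--Schwarz inequality,
	\begin{equation*}
		m_u(x)^2\lesssim\delta^{-(d+2)}\int_{B_{4\varepsilon}(x)}|u(y)-u(x)|^2\,dy.
	\end{equation*}
	Since $4\varepsilon=r_*\delta/2$, \eqref{eq:av} gives $\rho^{\rm av}((y-x)/\delta)\ge\rho_*$ for a.e.\ $y$ in this ball. Integration in $x$ proves the first bound. For the other two, write
	\begin{equation*}
		a(u,u)=\delta^{-2}\int_{B_1}\rho^{\rm av}(z)\,\|u(\cdot+\delta z)-u\|^2\,dz .
	\end{equation*}
	For $|z|<1$ we have $\|u(\cdot+\delta z)-u\|\le2\|u\|$ and, by integration along segments, $\|v(\cdot+\delta z)-v\|\le\delta\|\nabla v\|$. It remains to use \eqref{eq:kernel}, \eqref{eq:av}, and $4\mu_\rho\delta^{-2}=2t^{-1}$.
\end{proof}

We next construct a smooth approximation of $u$ with zero boundary values. The single number $m_u(x)$ controls it on a whole ball around $x$, and this will allow us to evaluate it at mesh nodes.

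\begin{lemma}\label{lem:smooth}
	For each $u\in L^2(\Omega)$ there is $v\in C^\infty(\mathbb R^d)$ with $v=0$ on $\partial\Omega$ such that
	\begin{equation}\label{eq:smooth}
		|\nabla v(\xi)|+\varepsilon^{-1}|v(\xi)-u(x)|\lesssim m_u(x)
		\qquad\text{whenever }x\in\Omega,\ |\xi-x|\le\varepsilon .
	\end{equation}
\end{lemma}
\begin{proof}
	Let $\widetilde u(y)=0$ if $\operatorname{dist}(y,\partial\Omega)<\varepsilon$, and $\widetilde u(y)=u(y)$ otherwise. We claim that
	\begin{equation}\label{eq:cut}
		\int_{B_{2\varepsilon}(x)}|\widetilde u(y)-u(x)|\,dy\lesssim\varepsilon^{d+1}m_u(x).
	\end{equation}
	If $\operatorname{dist}(x,\partial\Omega)\ge3\varepsilon$, this is clear, because $\widetilde u=u$ on $B_{2\varepsilon}(x)$. Otherwise $B_{4\varepsilon}(x)$ contains $B_\varepsilon(p)$ for some $p\in\partial\Omega$. As $u=0$ outside $\Omega$, \eqref{eq:density} yields
	\begin{equation*}
		\theta\varepsilon^d|u(x)|\le\int_{B_\varepsilon(p)\setminus\Omega}|u(y)-u(x)|\,dy\le\varepsilon^{d+1}m_u(x),
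	\end{equation*}
	and \eqref{eq:cut} follows from $|\widetilde u(y)-u(x)|\le|u(y)-u(x)|+|u(x)|$.

	Fix $\eta\in C_c^\infty(B_1)$ with integral one, let $\eta_\varepsilon=\varepsilon^{-d}\eta(\cdot/\varepsilon)$, and set $v=\eta_\varepsilon*\widetilde u$. For $p\in\partial\Omega$ we have $\widetilde u=0$ on $B_\varepsilon(p)$, so $v(p)=0$. Moreover,
	\begin{align*}
		v(\xi)-u(x)&=\int_{B_\varepsilon(\xi)}\eta_\varepsilon(\xi-y)\bigl(\widetilde u(y)-u(x)\bigr)\,dy,\\
		\nabla v(\xi)&=\int_{B_\varepsilon(\xi)}(\nabla\eta_\varepsilon)(\xi-y)\bigl(\widetilde u(y)-u(x)\bigr)\,dy .
	\end{align*}
	Here $|\eta_\varepsilon|\lesssim\varepsilon^{-d}$, $|\nabla\eta_\varepsilon|\lesssim\varepsilon^{-(d+1)}$, and $B_\varepsilon(\xi)\subset B_{2\varepsilon}(x)$. Hence \eqref{eq:cut} implies \eqref{eq:smooth}.
\end{proof}

\section{Discrete estimates}\label{sec4}
We now prove the splitting announced in \eqref{eq:intro}, and then recall the effect of mass lumping.

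\begin{proposition}\label{prop:split}
	For each $u\in V_h^0$ there is $v_h\in V_h^0$ such that
	\begin{equation}\label{eq:split}
		|\nabla v_h(x)|+\varepsilon^{-1}|u(x)-v_h(x)|\lesssim m_u(x)
		\qquad\text{for a.e. }x\in\Omega .
	\end{equation}
\end{proposition}
\begin{proof}
	We check \eqref{eq:split} at an interior point $x$ of an element $T$.

	\emph{Case 1: $h\le\varepsilon$.} Let $v_h$ be the nodal interpolant of the function $v$ from Lemma \ref{lem:smooth}. Then $v_h\in V_h^0$, and \eqref{eq:smooth} applies to every $\xi\in T$. Since $v_h(x)$ is a convex combination of the values of $v$ at the vertices of $T$, we get $|v_h(x)-u(x)|\lesssim\varepsilon m_u(x)$. These vertex values differ by at most $h\max_T|\nabla v|$, and $v_h$ is affine on $T$, which contains a ball of radius $\tau h$. Therefore
	\begin{equation*}
		2\tau h|\nabla v_h(x)|\le\max_Tv_h-\min_Tv_h\le h\max_T|\nabla v|\lesssim h\,m_u(x).
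	\end{equation*}

	\emph{Case 2: $h>\varepsilon$.} Let $v_h=u$. The shrunken simplex $x+(\varepsilon/h)(T-x)$ lies in $T\cap B_{4\varepsilon}(x)$, and by \eqref{eq:mesh} it contains a ball $B_{\tau\varepsilon}(x_0)$. Since $u$ is affine on $T$, for $|z|<\tau\varepsilon$ we have
	\begin{equation*}
		2|\nabla u(x)\cdot z|=|u(x_0+z)-u(x_0-z)|\le|u(x_0+z)-u(x)|+|u(x_0-z)-u(x)| .
	\end{equation*}
	Integration over $z\in B_{\tau\varepsilon}$ gives
	\begin{equation*}
		|\nabla u(x)|\,(\tau\varepsilon)^{d+1}\int_{B_1}|z_1|\,dz\le\varepsilon^{d+1}m_u(x),
	\end{equation*}
	so $|\nabla u(x)|\lesssim m_u(x)$.
\end{proof}

If $w\in V_h^0$ has the coefficient vector $W$, then
\begin{equation}\label{eq:mass}
	\|w\|^2\le W^TD_hW\le(d+2)\|w\|^2 .
\end{equation}
To see this, let $w_0,\dots,w_d$ be the values of $w$ at the vertices of an element $T$. The contributions of $T$ to $\|w\|^2$ and to $W^TD_hW$ are, respectively,
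\begin{equation*}
	\frac{|T|}{(d+1)(d+2)}\Bigl(\sum_iw_i^2+\Bigl(\sum_iw_i\Bigr)^2\Bigr)
	\qquad\text{and}\qquad
	\frac{|T|}{d+1}\sum_iw_i^2,
\end{equation*}
and $0\le(\sum_iw_i)^2\le(d+1)\sum_iw_i^2$.

\section{Proof of Theorem \ref{thm}}\label{sec5}
Let $u\in V_h^0$ have the coefficient vector $U$. We start from the parallel sum formula
\begin{equation}\label{eq:min}
	U^TB_h^{-1}U=\min_{V+W=U}\bigl\{V^TG_h^{-1}V+t^{-1}W^TD_hW\bigr\}.
\end{equation}
To verify it, put $X=B_h^{-1}U$. Every splitting of $U$ has the form $V=G_hX+Y$, $W=tD_h^{-1}X-Y$ with $Y\in\mathbb R^{N_h}$. The expression in braces then equals $X^TB_hX+Y^T(G_h^{-1}+t^{-1}D_h)Y$, which is smallest at $Y=0$. We also note that Assumption \ref{ass} is equivalent to
\begin{equation}\label{eq:G}
	c_GG_h^{-1}\preceq K_h\preceq C_GG_h^{-1}.
\end{equation}

For the upper bound, take the minimizing pair $V,W$ in \eqref{eq:min}, and let $u=v+w$ be the corresponding splitting in $V_h^0$. The triangle inequality for $a(\cdot,\cdot)^{1/2}$, Lemma \ref{lem:energy}, \eqref{eq:mass}, \eqref{eq:G}, and the Cauchy--Schwarz inequality give
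\begin{align*}
	U^TA_hU&\le\Bigl(\sqrt{M_\rho}\,\|\nabla v\|+\sqrt{2/t}\,\|w\|\Bigr)^2\\
	&\le\Bigl(\sqrt{M_\rho C_G}\,(V^TG_h^{-1}V)^{1/2}+\sqrt2\,(t^{-1}W^TD_hW)^{1/2}\Bigr)^2
	\le(2+M_\rho C_G)\,U^TB_h^{-1}U .
\end{align*}

For the lower bound, insert in \eqref{eq:min} the splitting $u=v_h+(u-v_h)$ of Proposition \ref{prop:split}. Since $t^{-1}\le2M_\rho\varepsilon^{-2}$, we obtain from \eqref{eq:G}, \eqref{eq:mass}, \eqref{eq:split}, and Lemma \ref{lem:energy} that
\begin{equation*}
	U^TB_h^{-1}U\le c_G^{-1}\|\nabla v_h\|^2+(d+2)t^{-1}\|u-v_h\|^2
	\lesssim(1+c_G^{-1})\|m_u\|^2
	\lesssim(1+c_G^{-1})\,U^TA_hU .
\end{equation*}

Thus $cB_h^{-1}\preceq A_h\preceq CB_h^{-1}$ with the stated constants. Multiplying on the left and on the right by $B_h^{1/2}$ gives \eqref{eq:main}. \qed

\begin{remark}[graded meshes]
	Global quasi-uniformity can be dropped. Write $h_T=\operatorname{diam}T$. In place of \eqref{eq:mesh}, suppose that each $T$ contains a ball of radius $\tau h_T$, and that $h_T\ge\tau h_{T'}$ whenever $T$ and $T'$ share a vertex. Keep the other hypotheses, including Assumption \ref{ass}. Then Theorem \ref{thm} still holds.

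	Only Proposition \ref{prop:split} used \eqref{eq:mesh}. Call $T$ large if $h_T>\varepsilon$. Let $v_h\in V_h^0$ agree with $u$ at the vertices of large elements, and with the function $v$ of Lemma \ref{lem:smooth} at all other vertices. On a large element, Case 2 applies with $h_T$ in place of $h$. On an element that shares no vertex with a large one, Case 1 applies in the same way. Any other element $T$ has $\tau\varepsilon<h_T\le\varepsilon$. For $x$ interior to $T$, it therefore lies in $B_{4\varepsilon}(x)$ and contains a ball of radius $\tau^2\varepsilon$, and the computation of Case 2 on this ball gives $|\nabla u(x)|\lesssim m_u(x)$. By this bound and \eqref{eq:smooth}, each vertex $p$ of $T$ satisfies $|u(p)-u(x)|+|v(p)-u(x)|\lesssim\varepsilon m_u(x)$. Hence $\max_T|v_h-u(x)|\lesssim\varepsilon m_u(x)$. As $\tau^2\varepsilon|\nabla v_h(x)|\le\max_T|v_h-u(x)|$, the bound \eqref{eq:split} holds on $T$ as well.
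\end{remark}

\section{Conclusions}\label{sec6}
Under the hypotheses of \cite{lu2026}, we have derived the mesh and horizon robustness of $B_h=G_h+\beta\delta^2D_h^{-1}$ from one pointwise estimate for an explicit splitting. The upper spectral bound involves only the kernel mass and the local solver. The lower bound also uses the positivity of the kernel near the origin, the volume of the exterior near each boundary point, and a ball inside each element. The argument covers every horizon, and it extends to shape-regular, locally quasi-uniform meshes whenever the local solver satisfies Assumption \ref{ass}.

\end{document}
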